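\documentclass[letterpaper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tb}{\bar\tau}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\alg}{\textsc{DelayedCover}}

\title{Exploration under Long Conversion Delays\\ Is an Online Covering Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online advertising, some sales are reported within minutes and others after weeks, at a speed that depends on the type of user. The asymptotic theory of bandits with delayed conversions fixes the delay distribution and lets the horizon grow, which erases these differences. We determine the problem-dependent regret uniformly over \emph{all} delay distributions and horizons, for $M$ user types that each have their own distribution. Up to an unavoidable start-up cost, the Lai--Robbins term is replaced by the value of a covering linear program with one constraint per time scale. A learner who knows the delay distributions and the horizon attains this value. Not knowing the horizon multiplies it by at most $e$, and $e$ is best possible as $M$ grows. Not knowing the delay distributions multiplies it, in the worst case, by exactly the optimal competitive ratio of online fractional covering with $M$ variables. This ratio is $1$ for $M=1$, $3/2$ for $M=2$, and $(1+o(1))\log M$ for large $M$. This answers the question of Vernade, Capp\'e and Perchet (2017) on the cost of learning context-dependent delays online.
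\end{abstract}

\section{INTRODUCTION}

An advertiser learns whether a display led to a sale, or \emph{conversion}, only after a random time. In the data studied by Chapelle \cite{chapelle}, 35\% of the conversions arrive within an hour and 13\% take more than two weeks. The delays thus span every time scale of a typical campaign, and their distribution varies with the context of the display.

Vernade, Capp\'e and Perchet \cite{vcp} turned these observations into a bandit model. They assumed a single known delay distribution and showed that, without censoring, the Lai--Robbins lower bound \cite{lr} is unchanged. They expected that a distribution common to all arms could be estimated online at no cost. In their conclusion they asked for a treatment of unknown, context-dependent distributions.

With a fixed distribution and a growing horizon, almost every finite delay eventually becomes short. To study long delays we ask instead for bounds whose constants do not depend on the delay distributions. The following effect then appears. At every time $t$, the learner must hold enough evidence against each suboptimal arm, and this evidence can only come from delays shorter than $t$. A pull cannot be undone, but it keeps producing evidence as it ages. The best users to explore on are therefore those who are informative now and will also be informative later. Their future behavior depends on a part of the delay distribution that no amount of present data reveals. We prove that the resulting problem is exactly as hard as online fractional covering, a basic problem of competitive analysis.

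Section~\ref{sec:model} gives the model and the main theorem, and Section~\ref{sec:related} compares it with earlier work. Section~\ref{sec:lb} contains the lower bounds, including the reduction that turns a bandit policy into an online covering algorithm. Sections~\ref{sec:est} and~\ref{sec:alg} give the converse construction. Examples follow in Section~\ref{sec:ex}, and the longer proofs are in the appendices.

\section{A MODEL FOR CONTEXT-DEPENDENT DELAYS}
\label{sec:model}

\subsection{BANDIT MODEL}

There are $K\ge2$ arms and $M\ge1$ contexts. At round $t$ the learner observes a context $X_t$, drawn independently of the past with probabilities $p_1,\dots,p_M>0$, and chooses an arm $A_t$. Two conditionally independent variables are then drawn:
\begin{itemize}
\item a conversion indicator $C_t\sim\mathrm{Bernoulli}(\theta_{A_t})$;
\item a delay $D_t\in\mathbb N\cup\{\infty\}$, with $\Prob(D_t\le i\mid X_t=x)=\tau^x_i$.
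\end{itemize}
If $C_t=1$, the learner is told at the end of round $t+D_t$ that pull $t$ has converted. Nothing else is observed.

The vector $\theta\in(0,1)^K$ is unknown and has a unique largest coordinate. In the analysis we call the best arm $1$ and write $\Delta_k=\theta_1-\theta_k$. The family $\tau=(\tau^x)_x$ is arbitrary, except that it is not identically zero. Censoring after $m$ rounds corresponds to $\tau^x_i=\tau^x_m$ for $i\ge m$. For $M=1$ these are the two feedback models of \cite{vcp}, and $M\ge2$ is the extension proposed at the end of their Section~3.

Let $N_{k,x}(t)$ be the number of pulls of arm $k$ in context $x$ during the first $t$ rounds, and let $N_k(t)=(N_{k,x}(t))_x$. We write $|\cdot|$ for the $\ell_1$ norm and $\one$ for the all-ones vector. The regret is
\[
R(T)=\sum_{k\ne1}\Delta_k\,\E|N_k(T)| .
\]
As in \cite{pike,gael,lance}, it counts all generated conversions, whereas \cite{vcp} counts those reported by time $T$.

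\emph{Throughout, the positive constants $c$ and $C$ may depend on $\theta,K,M,p$ and on the policy, and $C_\epsilon$ may also depend on $\epsilon$. They never depend on $\tau$ or $T$.}

\subsection{THE EXPLORATION PROGRAM}

Define
\[
\tb_t=\max_x\tau^x_t,\qquad n_t=t\,\tb_t,\qquad t_0=\min\{t\ge1:n_t\ge1\},\qquad
U(T)=\max_{t_0\le t\le T}\frac{\log n_t}{\tb_t},
\]
with $U(T)=0$ for $T<t_0$. The \emph{start-up time} $t_0$ is the order of the time needed to see a first conversion. For $t\ge t_0$ we have $\tb_t\ge1/t_0$.

Let $d$ be the Bernoulli Kullback--Leibler divergence. The evidence against arm $k$ carried by a pull of age $t$ is described by the vector
\[
I_k(t)=\big(d(\tau^x_t\theta_k,\tau^x_t\theta_1)\big)_{x\le M}.
\]
Our benchmark is $V(T)=\sum_{k\ne1}\Delta_kV_k(T)$, where
\begin{equation}\label{eq:lp}
V_k(T)=\min\Big\{|\eta| \;:\; \eta\in\R_+^M,\quad \ip{\eta}{I_k(t)}\ge\log n_t\ \text{ for all } t_0\le t\le T\Big\}.
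\end{equation}

Put $d^+(a,b)=d(a,b)$ if $0\le a<b<1$, and $d^+(a,b)=0$ if $a\ge b$. This function is nonincreasing in $a$ and nondecreasing in $b$.

\begin{lemma}\label{lem:g}
The function $g(\sigma,a,b)=d^+(\sigma a,\sigma b)/\sigma$ extends continuously to $[0,1]\times[0,1)^2$. For $a<b$,
\[
(b-a)^2/2\;\le\; g(0,a,b)\;\le\; g(\sigma,a,b)\;\le\; g(0,a,b)/(1-\sigma b).
\]
Consequently $c\,\tau^x_t\le I_{k,x}(t)\le C\tau^x_t$ and $c\,U(T)\le V_k(T)\le C\,U(T)$ for $k\neq1$.
\end{lemma}

\begin{proof}
From $d(a,b)=\int_a^b\frac{z-a}{z(1-z)}\,dz$ we get
\[
g(\sigma,a,b)=\int_0^b\frac{(z-a)_+}{z(1-\sigma z)}\,dz .
\]
Continuity follows by dominated convergence, and the inequalities by comparing integrands. The bounds on $I_k$ follow. Finally, constraint $t$ of \eqref{eq:lp} forces $|\eta|\ge c\log n_t/\tb_t$, and $C\,U(T)\one$ is feasible.
\end{proof}

The limit $g(0,\cdot,\cdot)$ is the one-sided Poisson divergence used in \cite{vcp}.

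\subsection{LEVELS OF KNOWLEDGE AND MAIN RESULT}

A policy is \emph{informed} if it may depend on $\tau$ and $T$. It is \emph{anytime} if it may depend on $\tau$ but not on $T$, and \emph{agnostic} if it may depend on $T$ but not on $\tau$. Policies may randomize. A policy is \emph{$r$-optimal} if, for every $\theta$, there is a constant $C$ such that
\[
R(T)\le r\,V(T)+C\,t_0\qquad\text{for all $\tau$ and all $T$.}
\]
The \emph{price} of a class of policies is the infimum of the numbers $r$ for which it contains an $r$-optimal policy.

We now recall online fractional covering. An input is a finite sequence $\ba=(a_1,\dots,a_i)$ of nonzero vectors of $\R_+^M$. A vector $y\in\R_+^M$ is feasible for $\ba$ if $\ip{y}{a_j}\ge1$ for all $j\le i$, and $\opt(\ba)$ is the least value of $|y|$ over feasible vectors. An \emph{online algorithm} assigns to each input a feasible vector $y(\ba)$, whose coordinates can only increase when the input is extended. It is \emph{$r$-competitive} if $|y(\ba)|\le r\,\opt(\ba)$ for all $\ba$. Let $\rho_M$ be the infimum of the achievable ratios $r$.

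\begin{theorem}\label{th:main}
For every $K\ge2$, every $M\ge1$ and all positive context probabilities:
\begin{enumerate}
\item The price of informed policies is $1$.
\item The price of anytime policies is at most $e$, and at least $e-O(M^{-1/3})$.
\item The price of agnostic policies is exactly $\rho_M$, whether or not they use the horizon.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:rho}
We have $\rho_1=1$, $\rho_2=3/2$, and $\sum_{i=1}^M1/i\le\rho_M\le\log M+2\log\log M+O(1)$ for $M\geq 2$.
\end{proposition}

Theorem~\ref{th:main} combines Theorems~\ref{th:lb}, \ref{th:red} and~\ref{th:ub} below. Proposition~\ref{prop:rho} is proved in Appendix~\ref{ap:rho}.

\section{RELATED WORK ON DELAYED BANDITS}
\label{sec:related}

Since Joulani et al.\ \cite{joulani}, the effect of delay on stochastic bandits has mostly been measured by an additive term. The sharpest problem-dependent bounds we know for unrestricted delays are those of Lancewicki et al.\ \cite{lance}, and their analogue for Thompson sampling by Wu and Wager \cite{wuwager}. For a fixed instance and one delay distribution, they have order
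\begin{equation}\label{eq:quantile}
\min_t\big\{t+(\log T)/\tau_t\big\},
\end{equation}
in the easier model where zero rewards are also reported. They do not identify the leading constant. Section~\ref{sec:ex} shows that \eqref{eq:quantile} can exceed the true order $t_0+U(T)$ by an unbounded factor, already for geometric delays.

For conversions, windowed estimators were used in \cite{linear} to avoid knowing the delay distribution, with worst-case guarantees. We use the same estimators with a growing window. Gael Manegueu et al.\ \cite{gael} prove that adaptation can fail when delays depend on the \emph{arm}. There, a slow arm cannot be told from a bad one. Reward-dependent delays cause a similar bias \cite{lance,han}. Our model has no such bias, since all arms share the same distribution in each context.

Programs like \eqref{eq:lp} go back to Graves and Lai \cite{graves}. Our algorithm follows the usual scheme for attaining them: estimate, solve the program, test, and fall back on uniform exploration if the test fails; see \cite{endopt,ossb,dongma}. The benefit of exploring in favorable contexts was observed in \cite{opportunistic,hao}. In the classical theory, the programs for different horizons are multiples of each other, so one allocation serves them all. Long delays remove this property.

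Online covering was developed by Alon et al.\ \cite{alon} and by Buchbinder and Naor \cite{bn}; see also \cite{gn}. The order $\rho_M=\Theta(\log M)$, the harmonic lower bound and the multiplicative update are known from this literature. We prove Proposition~\ref{prop:rho} to have explicit constants and claim no priority for it. The constant $e$, and the doubling strategy that attains it, come from online bidding \cite{bidding}. To our knowledge, the characterization \eqref{eq:lp} and the equivalence between exploration and online covering are new.

\section{LOWER BOUNDS ON THE REGRET}
\label{sec:lb}

Call a policy \emph{uniformly efficient} if, for every $\theta$ and $\alpha>0$, there is $B$ such that
\[
R(T)\le B\,t_0\exp\big(\alpha U(T)/t_0\big)\qquad\text{for all $\tau$ and $T$.}
\]
Without delays this reads $R(T)\le BT^\alpha$, which is the condition of \cite{lr}. By Lemma~\ref{lem:g}, every $r$-optimal policy is uniformly efficient.

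\subsection{INFORMED SETTING}

\begin{theorem}\label{th:lb}
Consider a uniformly efficient informed policy and let $\epsilon>0$. For all $\tau$, all $t\le T$ and all $k\ne1$, the vector
\[
\E N_k(t)+\big(\epsilon U(T)+C_\epsilon t_0\big)\one
\]
is feasible for the program $V_k(t)$. In particular, $R(T)\ge(1-\epsilon)V(T)-C_\epsilon t_0$.
\end{theorem}

\begin{proof}
Let $\alpha>0$. By Lemma~\ref{lem:g} and compactness, there is $\theta'_k\in(\theta_1,1)$ such that $d(\sigma\theta_k,\sigma\theta_k')\le(1+\alpha)d(\sigma\theta_k,\sigma\theta_1)$ for all $\sigma\in[0,1]$. Let $\theta'$ agree with $\theta$ on the other arms. Fix $t\in[t_0,T]$ and put $J=\ip{\E N_k(t)}{I_k(t)}$.

For $i\le t$, let $Z_i=D_i$ if $C_i=1$ and $D_i\le t$, and let $Z_i=\infty$ otherwise. The feedback available at round $i$ is a function of $Z_1,\dots,Z_{i-1}$. Given the past, $A_i=k$ and $X_i=x$, the variable $Z_i$ is finite with probability $\tau^x_t\theta_k$, and its law given that it is finite does not involve $\theta$. By the chain rule, the divergence between the laws of $(X_i,A_i,Z_i)_{i\le t}$ under $\theta$ and $\theta'$ is at most $(1+\alpha)J$.

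This divergence is at least $d(\E_\theta Y,\E_{\theta'}Y)$ for any statistic $Y\in[0,1]$ \cite{gms}. We take $Y=|N_k(t)|/t$. By uniform efficiency, there is $B\ge1$, independent of $\tau$ and $T$, such that $t\,\E_\theta Y$ and $t\,(1-\E_{\theta'}Y)$ are both at most $G=Bt_0e^{\alpha U(T)/t_0}$. Since $d(a,b)\ge(1-a)\log\frac1{1-b}-\log2$, we get for $t\ge G$
\[
(1+\alpha)J\ \ge\ (1-G/t)\log(t/G)-\log2\ \ge\ \log(t/G)-2 .
\]
The outer inequality is trivial for $t<G$. Because $t_0\tb_t\ge1$,
\begin{align*}
\log(t/G)-2&=\log n_t-\log(t_0\tb_t)-\alpha U(T)/t_0-\log B-2\\
&\ge\log n_t-\big(\alpha U(T)+(3+\log B)t_0\big)\tb_t .
\end{align*}
Dividing by $1+\alpha$ and using $\log n_t\le U(T)\tb_t$ gives
\[
J\ge\log n_t-\big(2\alpha U(T)+(3+\log B)t_0\big)\tb_t .
\]
Now $\ip{\one}{I_k(t)}\ge c\,\tb_t$. For $\alpha=c\epsilon/2$, the stated vector therefore satisfies constraint $t$. It satisfies the earlier constraints because $N_k$ is nondecreasing. The regret bound follows from $U\le CV_k$ after rescaling $\epsilon$.
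\end{proof}

The start-up term cannot be avoided either.

\begin{proposition}\label{prop:start}
If $\theta$ and $\theta'$ have different best arms, every informed policy has $R_\theta(T)+R_{\theta'}(T)\ge c\min(t_0,T)$, where $c$ depends only on $\theta$ and $\theta'$.
\end{proposition}

\begin{proof}
Let $t=\lceil\min(t_0,T)/2\rceil$. Run both problems with the same contexts, delays and internal randomness. The probability that $D_i<t$ for some $i<t$ is at most $(t-1)\tb_{t-1}\le n_{t_0-1}/2\le1/2$. Outside this event the first $t$ actions coincide, and each is suboptimal in at least one of the two problems.
\end{proof}

\subsection{ANYTIME AND AGNOSTIC SETTINGS}

Theorem~\ref{th:lb} says that the expected pull counts form a nondecreasing, almost feasible solution of a growing covering program. The next result shows that every covering input arises in this way.

\begin{theorem}\label{th:red}
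If an agnostic policy is $r$-optimal, then $r\ge\rho_M$. If an anytime policy is $r$-optimal, then $r\ge e-O(M^{-1/3})$.
\end{theorem}

The proof is in Appendix~\ref{ap:lb}. The obstacle is that $I_k(t)$ is nondecreasing in $t$, whereas covering constraints are arbitrary. However, the relevant coefficients are $I_k(t)/\log n_t$. We release the constraints at times $T_1<T_2<\cdots$ for which $\log T_{j+1}/\log T_j$ is large. After this normalization, the mass placed at earlier scales is negligible.

\section{WINDOWED ESTIMATORS AND CONFIDENCE INTERVALS}
\label{sec:est}

\subsection{ESTIMATORS AND THEIR SCALE}

We realize the model by drawing in advance, independently for each pair $(k,x)$, an i.i.d.\ sequence of conversion indicators and delays. The $i$-th pull of arm $k$ in context $x$ uses the $i$-th term. Fix a \emph{window} $w$, which is a power of two. Let $\hat F_{k,x}(m)$ be the fraction of the first $m$ terms that convert with a delay of at most $w$. Its mean is $F_{k,x}=\theta_k\tau^x_w$. When the window is clear we write
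\[
n=n_w,\qquad\tb=\tb_w,\qquad\lambda=\big(\log\max(n,1)\big)^{1/4}.
\]
The algorithm will compute an estimate $\hat n\le w$ of $n$, which is also a power of two. From it we derive a sampling unit $u$, a precision level $s$, a tolerance $h$ and a threshold $\beta$:
\begin{equation}\label{eq:par}
u=\frac w{\hat n},\qquad s=2+\big\lfloor(\log\hat n)^{1/4}\big\rfloor,\qquad h=\frac1{us},\qquad\beta=\log\hat n+s .
\end{equation}
The numbers $u$ and $s$ are integers, and we always have $\beta\le s^4$ and $us^7\le Cw$. Note that the threshold is essentially the logarithm of a number of conversions, rather than of time.

\subsection{CONCENTRATION BOUNDS}

Call a value of $\hat n$ \emph{admissible} if $c_0n\le\hat n\le2n$, where $c_0=\frac14\min_k\theta_k\min_xp_x$. Let $\mathcal G=\{ui: i\in\mathbb N,\ s^3\le i\le s^7\}$. We use two events, each of which is required to hold for every admissible $\hat n$:
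\begin{itemize}
\item[$\mathcal E_1$:] $|\hat F_{k,x}(m)-F_{k,x}|\le h$ for all $k$, all $x$ and all $m\in\mathcal G$.
\item[$\mathcal E_2$:] $|\hat F_{k,x}(us^7)-F_{k,x}|\le h$ for all $k$ and $x$, and $\sum_xm_x\,d^+\big(\hat F_{1,x}(m_x),F_{1,x}\big)<\beta$ for all $(m_x)\in\mathcal G^M$.
\end{itemize}

\begin{lemma}\label{lem:conc}
Suppose that $n\ge C$. Every admissible $\hat n$ satisfies
\begin{equation}\label{eq:adm}
1/2\le u\tb\le C,\qquad\lambda/2\le s\le2\lambda,\qquad h\le4\tb/\lambda .
\end{equation}
Moreover, $\Prob(\mathcal E_1^c)\le Ce^{-c\lambda}$ and $\Prob(\mathcal E_2^c)\le Ce^{-c\lambda}/n$.
\end{lemma}

The proof is in Appendix~\ref{ap:conc}. The event $\mathcal E_1$ will make exploration cheap. The event $\mathcal E_2$, which fails much more rarely, will make the final choice of arm correct.

\section{ALGORITHMS}
\label{sec:alg}

Algorithm~\ref{algo} is common to the three settings. It works in epochs with windows $w=1,2,4,\dots$, and each epoch has four phases of $2w$ rounds. By default it plays an \emph{incumbent} arm, which is arbitrary at first and changes only at the end of an epoch.

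A phase may \emph{request} counts $(m_{k,x})$. During the first $w$ rounds of that phase, in context $x$, the learner plays an arm $k$ with $N_{k,x}<m_{k,x}$ whenever there is one. The counts $N_{k,x}$ include the pulls of all earlier epochs. If the request is not met after these $w$ rounds, the epoch is \emph{abandoned}: the incumbent is played until its end and is kept. Otherwise the learner plays the incumbent for $w$ more rounds, after which $\hat F_{k,x}(m_{k,x})$ is observed.

Each arm has its own \emph{planner}. When it is called with a constraint $\ip{\eta}{a}\ge\beta$, it returns a plan $\eta\in\R_+^M$ that satisfies the constraint.

\begin{algorithm}[ht]
\caption{-- \alg: the epoch with window $w$.}\label{algo}
\begin{enumerate}
\item \textbf{Scale.} Play the incumbent. Let $S$ be the number of the first $w$ pulls of the phase that convert with a delay of at most $w$. If $S=0$, abandon the epoch. Otherwise let $\hat n$ be the largest power of two not exceeding $S$, and compute \eqref{eq:par}.
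\item \textbf{Survey.} Request $us^3$ for every $(k,x)$, and let $f_{k,x}=\hat F_{k,x}(us^3)$. Let $\ell$ maximize $\sum_xf_{\ell,x}$. For $k\ne\ell$ put
\[
a_{k,x}=d^+(f_{k,x}+2h,\ f_{\ell,x}-3h),\quad\text{replaced by $0$ if it is smaller than $h$.}
\]
If some vector $a_k$ is zero, reject $\ell$ and play the incumbent during phase 3. Otherwise call the planner of each $k\ne\ell$ with the constraint $\ip{\eta}{a_k}\ge\beta$, and receive $\eta_k$.
\item \textbf{Test.} Request $m_{\ell,x}=us^7$ and, for $k\ne\ell$, $m_{k,x}=u\min\{s^7,\max\{s^3,\lceil\eta_{k,x}/u\rceil\}\}$. Accept $\ell$ if
\begin{equation}\label{eq:test}
\sum_xm_{k,x}\,d^+\big(\hat F_{k,x}(m_{k,x}),\ \hat F_{\ell,x}(us^7)-h\big)\ge\beta\qquad\text{for all }k\ne\ell .
\end{equation}
\item \textbf{Fallback.} If $\ell$ was accepted, request nothing, and let $\ell$ be the next incumbent. Otherwise request $us^7$ for every $(k,x)$, and let the next incumbent maximize $\sum_x\hat F_{k,x}(us^7)$.
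\end{enumerate}
\end{algorithm}

\paragraph{Agnostic planner.} Feed the successive vectors $a_k/\beta$ to a $\rho$-competitive online covering algorithm and return its output. The resulting policy uses neither $\tau$ nor $T$.

\paragraph{Planners that know the delays.} These planners maintain a nondecreasing vector $\zeta$, which is initially zero. After updating it, they return $\zeta+z\one$ for the least $z\ge0$ that satisfies the current constraint.

At each call, the planner of arm $k$ computes $\hat\theta_j=\sum_xf_{j,x}/\sum_x\tau^x_w$ for $j\in\{k,\ell\}$. The call is \emph{usable} if $\hat\theta_\ell<1$ and $\lambda(\hat\theta_\ell-\hat\theta_k)\ge1$. In that case $\hat I_k$ and $\hat V_k$ are defined like $I_k$ and $V_k$, with $(\hat\theta_k,\hat\theta_\ell)$ in place of $(\theta_k,\theta_1)$. The vector $\zeta$ changes only at usable calls, as follows.
\begin{itemize}
\item \emph{Informed planner.} At the first usable call with $\log n_w\ge\sqrt{U(T)/t_0}$, set $\zeta$ to a minimizer of $\hat V_k(T)$. Never change it again.
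\item \emph{Anytime planner.} Keep a level $\bar v$, initially $0$. For $v>0$, let $y(v)$ be a minimizer of $\hat V_k(t)$ for the largest $t\geq0$ with $\hat V_k(t)\le v$. Such a $t$ exists because $\hat V_k(0)=0$ and $\hat V_k(t)\to\infty$. If $e\hat V_k(w)>\bar v$, set
\[
\zeta\leftarrow\zeta+\int_{\bar v}^{e\hat V_k(w)}y(v)\,\frac{dv}v,\qquad\bar v\leftarrow e\hat V_k(w).
\]
\end{itemize}

\paragraph{Finite-time analysis of \alg.}

\begin{theorem}\label{th:ub}
Let $r=1$, $e$ or $\rho$ for the informed, anytime or agnostic planner respectively. For every $\theta$ and every $\epsilon>0$, the regret of \alg{} satisfies
\[
R(T)\le(r+\epsilon)V(T)+C_\epsilon t_0\qquad\text{for all $\tau$ and all $T$.}
\]
\end{theorem}

The proof is in Appendix~\ref{ap:ub} and has three steps.
\begin{enumerate}
\item Early epochs, inaccurate epochs and wrong incumbents cost at most $C_\epsilon t_0$ in total.
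\item In the remaining epochs, the test accepts arm $1$ and the planners receive almost the true constraints.
\item Since pulls are reused, the learner pays only for the coordinatewise maximum of the plans.
\end{enumerate}

With a single context, the program has a closed form and no knowledge is needed.

\begin{corollary}\label{cor:one}
For $M=1$, one policy that uses neither $\tau$ nor $T$ satisfies, for all $\theta$, $\epsilon>0$, $\tau$ and $T\ge t_0$,
\[
R(T)\le(1+\epsilon)\sum_{k\ne1}\Delta_k\max_{t_0\le t\le T}\frac{\log(t\tau_t)}{d(\tau_t\theta_k,\tau_t\theta_1)}+C_\epsilon t_0 .
\]
Every uniformly efficient informed policy satisfies the reverse inequality with $1-\epsilon$ and $-C_\epsilon t_0$.
\end{corollary}

\begin{proof}
For $M=1$, the offline optimum is itself an online algorithm. Apply Theorem~\ref{th:ub} with $\rho=1$, and Theorem~\ref{th:lb}.
\end{proof}

For any $M$ and $T\ge t_0$, Theorems~\ref{th:lb} and~\ref{th:ub} and Proposition~\ref{prop:start} show that the optimal order of the regret is $t_0+U(T)$. They give the exact leading term for informed policies along every sequence of problems with $U(T)/t_0\to\infty$. This holds, for instance, whenever $T\to\infty$ and a fixed fraction of the conversions arrives within a bounded time.

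\section{EXAMPLES}
\label{sec:ex}

\paragraph{Fixed delays.} Let $M=1$, fix $\tau$ and let $T\to\infty$. Then $V_k(T)\sim\log T/d(\tau_\infty\theta_k,\tau_\infty\theta_1)$, where $\tau_\infty=\lim_t\tau_t$. These are the pull counts in the censored and uncensored lower bounds of \cite{vcp}.

\paragraph{Fast and slow buyers.} Let $M=1$. A fraction $q$ of the conversions is immediate, and the others take $\lceil T^\gamma\rceil$ rounds, with $0<\gamma<1$. Then $t_0$ is bounded and
\[
V_k(T)\sim\max\Big\{\frac{\gamma}{d(q\theta_k,q\theta_1)},\ \frac1{d(\theta_k,\theta_1)}\Big\}\log T .
\]
The delay is free to first order as long as $\gamma\le d(q\theta_k,q\theta_1)/d(\theta_k,\theta_1)$, a threshold close to $q$ when conversions are rare. Beyond the threshold, the delay multiplies the Lai--Robbins term, although nothing is censored.

\paragraph{Geometric delays.} Let $M=1$ and let the mean delay be $\mu$, with $1\le\mu\le T$. Then $\tau_t\asymp\min(1,t/\mu)$ for $t\ge1$, and $t_0+U(T)\asymp\sqrt\mu+\log T$. The bound \eqref{eq:quantile} has order $\sqrt{\mu\log T}+\log T$.

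\paragraph{Two contexts.} Suppose that both distribution functions equal $q$ up to age $\sqrt T$, after which one of them rises to $2q$. Measure pulls in units of $\log T/(q\,g(0,\theta_k,\theta_1))$, and let $T\to\infty$ and then $q\to0$. The constraints become $\eta_1+\eta_2\ge1/2$, followed by either $2\eta_1+\eta_2\ge1$ or $\eta_1+2\eta_2\ge1$. An informed learner pays $1/2$. The best agnostic plan starts from $(1/4,1/4)$ and pays $5/8$.

\paragraph{Ignoring the current context.} One may extend the index policies of \cite{vcp} by weighting each past pull with the distribution of its own context. The arm is then chosen independently of $X_t$, so $\E N_k(t)$ is proportional to $p$. Take $\tau^1\equiv1$ and $\tau^x\equiv0$ for $x\neq1$. By Theorem~\ref{th:lb}, no such policy is $r$-optimal for $r<1/p_1$. For uniform contexts this ratio is $M$, compared with $\rho_M\sim\log M$.

\section{CONCLUSION}

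Under long delays, the optimal amount of exploration is the value of a covering program over time scales. Learning one delay distribution online is free. Learning several has a worst-case price equal to the competitive ratio of online covering, even though the distributions are common to all arms.

The results have some limits. The constants $C_\epsilon$ depend on $\theta$ and are not optimized, and \alg{} was designed for the proof rather than for practice. The worst cases for $e$ and $\rho_M$ use very widely separated time scales. When $U(T)=O(t_0)$, we obtain the order of the regret but not its constant. That regime remains open, as does the case of structured conversion rates such as the logistic model of \cite{chapelle}.

\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. \emph{STOC}, 2003.
\bibitem{bn} N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. \emph{Math. Oper. Res.}, 2009.
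\bibitem{chapelle} O. Chapelle. Modeling delayed feedback in display advertising. \emph{KDD}, 2014.
\bibitem{bidding} M. Chrobak, C. Kenyon, J. Noga and N. Young. Incremental medians via online bidding. \emph{Algorithmica}, 2008.
\bibitem{ossb} R. Combes, S. Magureanu and A. Prouti\`ere. Minimal exploration in structured stochastic bandits. \emph{NeurIPS}, 2017.
\bibitem{dongma} K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}, 2023.
\bibitem{gael} A. Gael Manegueu, C. Vernade, A. Carpentier and M. Valko. Stochastic bandits with arm-dependent delays. \emph{ICML}, 2020.
\bibitem{gms} A. Garivier, P. M\'enard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.}, 2019.
\bibitem{graves} T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 1997.
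\bibitem{gn} A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. arXiv:1205.0175, 2012.
\bibitem{han} Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.
\bibitem{hao} B. Hao, T. Lattimore and C. Szepesv\'ari. Adaptive exploration in linear contextual bandit. \emph{AISTATS}, 2020.
\bibitem{joulani} P. Joulani, A. Gy\"orgy and C. Szepesv\'ari. Online learning under delayed feedback. \emph{ICML}, 2013.
\bibitem{lr} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 1985.
\bibitem{lance} T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. \emph{ICML}, 2021.
\bibitem{endopt} T. Lattimore and C. Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017.
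\bibitem{pike} C. Pike-Burke, S. Agrawal, C. Szepesv\'ari and S. Gr\"unew\"alder. Bandits with delayed, aggregated anonymous feedback. \emph{ICML}, 2018.
\bibitem{vcp} C. Vernade, O. Capp\'e and V. Perchet. Stochastic bandit models for delayed conversions. \emph{UAI}, 2017. arXiv:1706.09186.
\bibitem{linear} C. Vernade, A. Carpentier, T. Lattimore, G. Zappella, B. Ermis and M. Br\"uckner. Linear bandits with stochastic delayed feedback. \emph{ICML}, 2020.
\bibitem{opportunistic} H. Wu, X. Guo and X. Liu. Adaptive exploration-exploitation tradeoff for opportunistic bandits. \emph{ICML}, 2018.
\bibitem{wuwager} H. Wu and S. Wager. Thompson sampling with unrestricted delays. arXiv:2202.12431, 2022.
\end{thebibliography}

\appendix

\section{Concentration results}
\label{ap:conc}

We prove Lemma~\ref{lem:conc}. For an admissible $\hat n$ we have $u\tb=n/\hat n\in[1/2,1/c_0]$ and $|\log\hat n-\log n|\le C$. This gives \eqref{eq:adm} for large $n$. There are at most $C$ admissible values, so it suffices to treat one of them.

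Let $m=ui$. Since $F_{k,x}\le\tb\le C/u$ and $h\le1/u$, Bernstein's inequality gives
\[
\Prob\big(|\hat F_{k,x}(m)-F_{k,x}|>h\big)\le2\exp\Big(-\frac{mh^2}{2F_{k,x}+2h/3}\Big)\le2e^{-ci/s^2}.
\]
Summing over $k$, $x$ and $s^3\le i\le s^7$ yields $\Prob(\mathcal E_1^c)\le Cs^7e^{-cs}\le Ce^{-c\lambda}$. For $i=s^7$ the bound is $2e^{-cs^5}$. This is at most $Ce^{-c\lambda}/n$, because $n=e^{\lambda^4}$.

Now fix $(m_x)\in\mathcal G^M$. The variables $m_xd^+(\hat F_{1,x}(m_x),F_{1,x})$ are independent. By Chernoff's bound, each exceeds $z$ with probability at most $e^{-z}$. Their sum is thus stochastically dominated by a sum of $M$ independent standard exponential variables, and it reaches $\beta$ with probability at most $(1+\beta)^Me^{-\beta}$. A union bound over $\mathcal G^M$ gives
\[
s^{7M}(1+s^4)^M\,e^{-s}/\hat n\ \le\ Ce^{-c\lambda}/n,
\]
which completes the proof. \qed

\section{Details on the Lower Bound Results}
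\label{ap:lb}

We prove Theorem~\ref{th:red}. Fix $\theta_1>\theta_2=\dots=\theta_K$, and put $\gamma=g(0,\theta_2,\theta_1)$. Let $\bar N(t)$ be the average of $\E N_k(t)$ over $k\ne1$. All suboptimal arms have the same program. Hence an $r$-optimal policy satisfies $|\bar N(T)|\le rV_2(T)+Ct_0$, and the conclusion of Theorem~\ref{th:lb} applies to $\bar N$.

\paragraph{Encoding an input.} Let $\ba=(a_1,\dots,a_L)$ have all its entries at most $A$, where $A\geq1$. For $0<\kappa\le1/(2A)$ and large $T$, set $T_0=-1$ and $T_j=\lceil T^{\kappa^{L-j}}\rceil$ for $1\le j\le L$, so that $T_L=T$. Define the delay distributions $\tau[\ba]$ by
\[
\tau^x_t=\max\big\{\kappa^{L-j+1}a_{j,x}\;:\;1\le j\le L,\ T_{j-1}<t\big\}.
\]
These sequences are nondecreasing and bounded by $A\kappa\le1/2$. Their values at ages $t\le T_i$ depend only on $a_1,\dots,a_i$. By Lemma~\ref{lem:g}, there is $A'$, depending only on $A$, such that coordinatewise
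\begin{equation}\label{eq:enc}
\gamma\kappa^{L-j+1}a_j\ \le\ I_2(t)\ \le\ \gamma\kappa^{L-j+1}(a_j+A'\kappa\one)\qquad\text{for }T_{j-1}<t\le T_j .
\end{equation}
Let $T\to\infty$ with $\kappa$ fixed. As $\tb_0$ is positive and does not depend on $T$, we have $t_0=O(1)$, $U(T)=O(\log T)$ and $\log n_{T_j}=\kappa^{L-j}\log T+O(1)$. The left inequality in \eqref{eq:enc} then gives
\begin{equation}\label{eq:encV}
\gamma\kappa\,V_2(T_i)/\log T\le\opt(a_1,\dots,a_i)+o(1).
\end{equation}
Put $y_i=\gamma\kappa\bar N(T_i)/\log T$. Theorem~\ref{th:lb}, with $\epsilon$ arbitrarily small, and the right inequality in \eqref{eq:enc} give
\begin{equation}\label{eq:encF}
\ip{y_i}{a_j+A'\kappa\one}\ge1-o(1)\qquad\text{for all }j\le i .
\end{equation}

\paragraph{Agnostic setting.} Let $\mathcal P$ be a finite set of inputs that is closed under taking nonempty prefixes. Let $L$ bound their lengths and $A$ their entries. For $\ba\in\mathcal P$ of length $i$, let $\ba^+$ be obtained by repeating its last vector up to length $L$. Run the policy with horizon $T$ and delays $\tau[\ba^+]$, and define $y(\ba)=y_i$.

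Suppose that $\ba'\in\mathcal P$ extends $\ba$. The two families of delays agree up to age $T_i$, and the policy does not depend on them. The first $T_i$ actions and contexts therefore have the same law in both runs, which gives $y(\ba')\ge y(\ba)$. Moreover, $|\bar N(T_i)|\le|\bar N(T)|\le rV_2(T)+O(1)$ and $\opt(\ba^+)=\opt(\ba)$. By \eqref{eq:encV}, $|y(\ba)|\le r\,\opt(\ba)+o(1)$.

Take a limit point of these finitely many vectors as $T\to\infty$, and then a limit point as $\kappa\to0$. By \eqref{eq:encF}, we obtain an assignment on $\mathcal P$ that is feasible, nondecreasing and $r$-competitive.

To pass to all inputs, consider the compact product space $\prod_{\ba}\{y\in\R^M_+:|y|\le r\,\opt(\ba)\}$. Each feasibility or monotonicity requirement defines a closed subset. We have shown that any finite number of these subsets intersect, so all of them do. An $r$-competitive online algorithm therefore exists, and $r\ge\rho_M$.

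\paragraph{Anytime setting.} Let $\delta>0$, and take the single input of length $L=M$ with $a_{j,x}=e^{-\delta x}$ for $x\ge j$ and $a_{j,x}=0$ otherwise. Using coordinate $i$ alone shows that $\opt(a_1,\dots,a_i)\le e^{\delta i}$. Since the policy does not depend on the horizon, $|\bar N(T_i)|\le rV_2(T_i)+O(1)$ for every $i$. The same two limits produce vectors $0=y_0\le y_1\le\dots\le y_M$ with $\ip{y_j}{a_j}\ge1$ and $|y_j|\le re^{\delta j}$.

Put $q_{i,x}=e^{-\delta x}(y_{i,x}-y_{i-1,x})\ge0$, and let $1\le J\le M$. Constraint $j$ reads $\sum_{i\le j}\sum_{x\ge j}q_{i,x}\ge1$. Summing it over $j\le M-J$ gives
\[
\sum_{i\le M-J}\ \sum_{x\ge i}q_{i,x}\,(x-i+1)\ge M-J .
\]
On the other hand,
\[
rM\ \ge\ \sum_{j=1}^Me^{-\delta j}|y_j|\ \ge\ \sum_{i\le M-J}\ \sum_{x\ge i}q_{i,x}\,e^{\delta(x-i)}\sum_{l=0}^{J-1}e^{-\delta l}.
\]
The last sum is at least $(1-e^{-\delta J})/\delta$. The inequality $e^z\ge ez$ gives $e^{\delta(x-i)}\ge e^{1-\delta}\delta(x-i+1)$. Hence
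\[
r\ge e^{1-\delta}(1-e^{-\delta J})(1-J/M).
\]
The choice $\delta=M^{-1/3}$ and $J=\lceil M^{2/3}\rceil$ concludes the proof. \qed

\section{Analysis of \alg}
\label{ap:ub}

We prove Theorem~\ref{th:ub}. Fix a small $\epsilon>0$ and an arm $k\ne1$, and write $U=U(T)$. We show that
\begin{equation}\label{eq:goal}
\E|N_k(T)|\le rV_k(T)+C\epsilon U+C_\epsilon t_0 .
\end{equation}
The theorem then follows from $U\le CV_k(T)$ after rescaling $\epsilon$.

We consider the epochs that start by round $T$. All of them have $w\le T$. We let the last one run to its end, which can only increase the pull counts.

\subsection{Classification of the epochs}

An epoch is \emph{late} if $n_w\ge n_*$, and \emph{early} otherwise. Here $n_*>1$ depends only on $\theta,K,M,p$ and $\epsilon$, and is large enough for all the statements below that require a large $n$. Since $n_w\ge w/t_0$ for $w\ge t_0$, early epochs have $w<n_*t_0$. Late epochs have $w\geq t_0$ and $w/n=1/\tb\le t_0$. Since $n_{2w}\ge2n_w$, the quantity $\lambda^4$ grows by at least $\log2$ from one late epoch to the next. Therefore
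\begin{equation}\label{eq:sum}
\sum_{\text{late epochs}}\lambda^{10}e^{-c\lambda}\le C .
\end{equation}

In a late epoch, let $\mathcal E_0$ be the event that $S>0$, that $\hat n$ is admissible, and that each context $x$ appears at least $p_xw/2$ times in the first half of each phase. Given the past, $S$ is binomial with a mean in $[4c_0n,n]$. As $w\ge n$, Chernoff's bound gives $\Prob(\mathcal E_0^c)\le Ce^{-cn}$. On $\mathcal E_0$ we have $Kus^7=Kws^7/\hat n\le w\min_xp_x/2$. All requests are then met, and the epoch is not abandoned.

An epoch is \emph{good} if it is late and $\mathcal E_0\cap\mathcal E_1$ holds. Otherwise it is \emph{bad}. Define
\[
W=\sum_{\text{bad epochs}}\big(us^7+t_0\lambda^{10}\big),
\]
where $us^7$ is read as $0$ when $S=0$.

\begin{lemma}\label{lem:W}
$\E W\le C_\epsilon t_0$.
\end{lemma}

\begin{proof}
In early epochs, $us^7\le Cw$ and the windows sum to at most $2n_*t_0$. At most $1+\log_2n_*$ early epochs have $\lambda>0$, and these have $\lambda^4\le\log n_*$. So early epochs contribute at most $C_\epsilon t_0$.

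In a late epoch, the event $\mathcal E_0^c$ contributes at most $Ct_0(n+\lambda^{10})e^{-cn}$. On $\mathcal E_0$ we have $u\le C/\tb\le Ct_0$, so $\mathcal E_0\cap\mathcal E_1^c$ contributes at most $Ct_0\lambda^{10}e^{-c\lambda}$. We conclude by \eqref{eq:sum}.
\end{proof}

\begin{lemma}\label{lem:inc}
The expected number of rounds in which the incumbent is suboptimal is at most $C_\epsilon t_0$.
\end{lemma}

\begin{proof}
We claim that a late epoch in which $\mathcal E_0\cap\mathcal E_2$ holds ends with incumbent $1$. Suppose that some $\ell\ne1$ is accepted. We have $\hat F_{\ell,x}(us^7)-h\le F_{\ell,x}\le F_{1,x}$. Applying \eqref{eq:test} to arm $1$ then gives $\sum_xm_{1,x}d^+(\hat F_{1,x}(m_{1,x}),F_{1,x})\ge\beta$, which contradicts $\mathcal E_2$. If the fallback is used, then by \eqref{eq:adm}, for every $j\neq1$,
\[
\sum_x\big(\hat F_{1,x}(us^7)-\hat F_{j,x}(us^7)\big)\ge\Delta_j\tb-2Mh>0 .
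\]
This proves the claim.

The epoch that follows a late epoch with window $w$ has $16w$ rounds. Its incumbent is wrong with probability at most $Ce^{-c\lambda}/n$. By \eqref{eq:sum} and $w/n\le t_0$, such epochs contribute at most $Ct_0$. The early epochs and the first late epoch last at most $32n_*t_0$ rounds in total.
\end{proof}

\begin{lemma}\label{lem:good}
In a good epoch, $\ell=1$, the planners of all suboptimal arms are called, and $\ell$ is accepted. Moreover, for every $k\ne1$,
\begin{equation}\label{eq:good}
\max_x|a_{k,x}-I_{k,x}(w)|\le\epsilon\tb,\qquad|a_k|\ge c\,\tb,\qquad\beta\le(1+\epsilon)\log n,\qquad us^3\le\epsilon U .
\end{equation}
\end{lemma}

\begin{proof}
As in the previous proof, $\sum_x(f_{1,x}-f_{k,x})\ge\Delta_k\tb-2Mh>0$, so $\ell=1$. Before truncation,
\[
a_{k,x}=\tb\,g\Big(\tb,\frac{f_{k,x}+2h}{\tb},\frac{(f_{1,x}-3h)_+}{\tb}\Big),\qquad\text{while}\qquad I_{k,x}(w)=\tb\,g\Big(\tb,\frac{F_{k,x}}{\tb},\frac{F_{1,x}}{\tb}\Big).
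\]
Corresponding arguments differ by at most $4h/\tb\le16/\lambda$, and for large $n$ the last two arguments lie in $[0,(1+\theta_1)/2]$. Truncation changes $a_{k,x}$ by at most $h$. The first inequality of \eqref{eq:good} now follows from the uniform continuity of $g$ on compact sets. The second follows from the first and Lemma~\ref{lem:g}, as $\epsilon$ is small. In particular no $a_k$ is zero. The last two follow from $\beta\le\log(2n)+2\lambda$, from $us^3\le C\lambda^3/\tb$, and from $\lambda^4/\tb\le U$.

On $\mathcal E_1$ we have $\hat F_{k,x}(m_{k,x})\le f_{k,x}+2h$ and $\hat F_{1,x}(us^7)-h\ge f_{1,x}-3h$. By monotonicity of $d^+$, the left side of \eqref{eq:test} is at least $\sum_xm_{k,x}a_{k,x}$. If $m_{k,x}\ge\eta_{k,x}$ whenever $a_{k,x}>0$, this sum is at least $\ip{\eta_k}{a_k}\ge\beta$. Otherwise some context has $m_{k,x}=us^7$ and $a_{k,x}\ge h$, and the sum is at least $s^6\ge\beta$.
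\end{proof}

\subsection{From pulls to plans}

Let $\bar\eta$ be the coordinatewise maximum of the plans for arm $k$ over the good epochs, with $\bar\eta=0$ if there is none. Each pull of arm $k$ is either a default pull of the incumbent or a requested pull. The total number of requested pulls of $(k,x)$ is at most the largest count ever requested for this pair. In a bad epoch, the requested count is at most $us^7\le W$. In a good epoch, it is at most $\eta_{k,x}+us^3$, because $k\ne\ell$ and there is no fallback. Lemmas~\ref{lem:W}--\ref{lem:good} therefore give
\[
\E|N_k(T)|\le\E|\bar\eta|+M\epsilon U+C_\epsilon t_0 .
\]
To prove \eqref{eq:goal}, it remains to check for each planner that, on every sample path,
\begin{equation}\label{eq:plan}
|\bar\eta|\le rV_k(T)+C\epsilon U+CW+C_\epsilon t_0 .
\end{equation}

We use two consequences of \eqref{eq:good}. They hold in any good epoch, for any $\zeta\in\R_+^M$.
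\begin{itemize}
\item[(F1)] The vector $\zeta+z\one$ satisfies the constraint of the epoch as soon as $z\ge C\log n/\tb$.
\item[(F2)] If $\ip{\zeta}{I_k(w)}\ge(1-3\epsilon)\log n$, it does so as soon as $z\ge C\epsilon(U+|\zeta|)$.
\end{itemize}
Indeed, $\ip{z\one}{a_k}\ge cz\tb$ and $\beta\le(1+\epsilon)\log n$. For (F2) we also use $\ip{\zeta}{a_k}\ge\ip{\zeta}{I_k(w)}-\epsilon\tb|\zeta|$ and $\log n\le U\tb$.

\subsection{Agnostic planner}

Let $\eta^*$ be a minimizer of $V_k(T)$, and consider $\eta^*+(C\epsilon U+W)\one$. By (F2), it satisfies the constraints of all good epochs. A constraint received in a bad epoch has a coefficient of at least $h$, and $\beta/h\le us^5\le W$, so it is satisfied as well. The offline optimum of the whole input is therefore at most $V_k(T)+M(C\epsilon U+W)$. The plans are nondecreasing and $\rho$-competitive, which gives \eqref{eq:plan}.

\subsection{Informed and anytime planners}

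At any usable call we have $\lambda>1$. Lemma~\ref{lem:g} gives $\hat I_{k,x}(t)\ge\tau^x_t/(2\lambda^2)$, and hence
\begin{equation}\label{eq:crude}
\hat V_k(t)\le2M\lambda^2U(t)\qquad\text{for all }t .
\end{equation}
In a good epoch, $|\hat\theta_j-\theta_j|\le Mh/\tb\le4M/\lambda$ for $j\in\{1,k\}$, so the call is usable. By the continuity and positivity of $g$, we then have for all $t$
\begin{equation}\label{eq:fine}
\frac{I_k(t)}{1+\epsilon}\le\hat I_k(t)\le(1+\epsilon)I_k(t),\qquad\frac{V_k(t)}{1+\epsilon}\le\hat V_k(t)\le(1+\epsilon)V_k(t).
\end{equation}
For both planners, $|\bar\eta|$ is at most the final value of $|\zeta|$ plus $M$ times the largest $z$ used in a good epoch.

\paragraph{Informed planner.} A good epoch that precedes the choice of $\zeta$ has $\log n<\sqrt{U/t_0}$. By (F1), it uses $z\le C\sqrt{Ut_0}\le C\epsilon U+C_\epsilon t_0$.

Suppose that $\zeta$ is chosen in a good epoch. By \eqref{eq:fine}, $|\zeta|\le(1+\epsilon)V_k(T)$, and $\ip{\zeta}{I_k(t)}\ge(1-\epsilon)\log n_t$ for all $t_0\le t\le T$. By (F2), every good epoch from then on uses $z\le C\epsilon U$.

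Suppose instead that $\zeta$ is chosen in a bad epoch, with parameter $\lambda$. The rule for choosing $\zeta$ implies $U\le t_0\lambda^8$. By \eqref{eq:crude}, $|\zeta|\le2Mt_0\lambda^{10}\le CW$. By (F1), good epochs use $z\le CU\le CW$. In all cases \eqref{eq:plan} holds with $r=1$.

\paragraph{Anytime planner.} Let $B$ be the largest value assigned to $\bar v$ in a bad epoch, with $B=0$ if there is none. Since $U(w)\le t_0\lambda^4$, inequality \eqref{eq:crude} gives $B\le CW$. Since $|y(v)|\le v$, we always have
\[
|\zeta|\le\bar v\le e(1+\epsilon)V_k(T)+B .
\]
Consider a good epoch. If $V_k(w)\le B$, then (F1) gives $z\le CU(w)\le CV_k(w)\le CW$. Otherwise consider the interval
\[
\mathcal J=\big[(1+\epsilon)V_k(w),\ eV_k(w)/(1+\epsilon)\big].
\]
After the update, $\bar v\ge e\hat V_k(w)\ge eV_k(w)/(1+\epsilon)$. Every level $v\in\mathcal J$ has therefore been added to $\zeta$. This happened in a good epoch, because $v>B$. By \eqref{eq:fine}, the estimates of that epoch satisfy $\hat V_k(w)\le v$. So $y(v)$ meets the estimated constraint of age $w$, and $\ip{y(v)}{I_k(w)}\ge\log n/(1+\epsilon)$. Since $\int_{\mathcal J}dv/v\ge1-2\epsilon$, we obtain
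\[
\ip{\zeta}{I_k(w)}\ge(1-3\epsilon)\log n .
\]
By (F2), $z\le C\epsilon(U+|\zeta|)\le C\epsilon U+CW$. Thus \eqref{eq:plan} holds with $r=e$, and Theorem~\ref{th:ub} is proved. \qed

\section{The Online Covering Ratio}
\label{ap:rho}

We prove Proposition~\ref{prop:rho}. The case $M=1$ is immediate.

\paragraph{Lower bound.} Start from $Q=\{1,\dots,M\}$. Present the constraint $\sum_{x\in Q}y_x\ge1$, remove from $Q$ a coordinate at which the algorithm's answer is largest, and repeat until $Q$ is empty. Each removed coordinate is at least $1/|Q|$. The algorithm thus pays at least $\sum_{i\le M}1/i$, while the optimum is $1$.

\paragraph{Upper bound.} Write $O_i=\opt(a_1,\dots,a_i)$. At step $i$, first raise every coordinate to at least $O_i/M$. Then multiply each $y_x$ by $e^{\xi_ia_{i,x}}$, where $\xi_i\ge0$ is the least value for which $\ip{y}{a_i}\ge1$. Over the first $i$ steps, the first operation costs at most $O_i$. The second operation costs at most $\xi_i$ at step $i$, since the derivative of $|y|$ with respect to $\xi$ is $\ip{y}{a_i}\le1$.

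Let $r\ge2$ solve $r=2+\log(Mr^2)$, so that $r=\log M+2\log\log M+O(1)$. We show by induction on $i$ that the cost after step $i$, written $zO_i$ with $z\ge1$, satisfies $z\le r$. Let $j$ be the first index with $O_j\ge O_i/r$. By induction, the cost before step $j$ is at most $O_i$. After the first operation of step $j$, each coordinate is at least $O_i/(rM)$, and after step $i$ it is at most $zO_i$. Hence $\sum_{l=j}^i\xi_la_{l,x}\le\log(Mrz)$ for every $x$. Taking the inner product with an optimal solution gives $\sum_{l=j}^i\xi_l\le O_i\log(Mrz)$.

Altogether $z\le2+\log(Mrz)$, that is, $z-\log z\le r-\log r$. The function $z-\log z$ is increasing on $[1,\infty)$, so $z\le r$.

\paragraph{Two variables.} Let $\mathcal K$ be the current feasible set, and define
\[
Y_1=\min_{v\in\mathcal K}\frac{3v_1+v_2}2,\qquad Y_2=\min_{v\in\mathcal K}\frac{v_1+3v_2}2 .
\]
The vector $Y$ is nondecreasing over time. It is also feasible. Indeed, for each constraint $a=(\alpha_1,\alpha_2)$ received so far, minimizing under that constraint alone gives
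\[
\ip{Y}{a}\ge\tfrac12\min\{3,\alpha_1/\alpha_2\}+\tfrac12\min\{3,\alpha_2/\alpha_1\}\ge1,
\]
with the convention $1/0=\infty$.

The algorithm starts at $0$ and moves from its previous point $y$ to a point $y'$ of least $\ell_1$ norm in $\{v\in\mathcal K:y\le v\le Y\}$. Let $y^*$ be an offline optimum, and note that $Y_x\le y^*_x+|y^*|/2$ for $x=1,2$. If $y'_1\le y_1^*$, then $|y'|\le y_1^*+Y_2\le\frac32|y^*|$. The case $y_2'\le y_2^*$ is symmetric.

Otherwise $y'$ exceeds $y^*$ in both coordinates. The coordinatewise maximum of $y$ and $y^*$ is then feasible and lies between $y$ and $y'$, so it equals $y'$ by minimality. This forces $y'=y$, and the bound follows by induction. Hence $\rho_2\le3/2$, which matches the lower bound. \qed

\end{document}
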